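# Nearly Optimal Oracle Complexity of Langevin-Type Global Optimization over Smooth Non-Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Takeda, Kawai and Suzuki showed that reflected gradient Langevin dynamics minimizes a non-convex function over a smooth non-convex domain in $\mathbb R^d$ to accuracy $\epsilon$ with $\tilde O((d\lambda_*^{-1}\epsilon^{-1})^3)$ gradient and projection calls, where $\lambda_*$ is the spectral gap. With the same oracles and weaker smoothness assumptions, we lower the exponent from $3$ to $1+\alpha$ for every $\alpha>0$. Our algorithm replaces the reflected step by a stochastic proximal step whose size is constant up to a logarithm. We implement this step by flattening the boundary with the projection oracle, which reduces it to logarithmically many unconstrained, well-conditioned sampling problems. The guarantee holds for the last iterate from any feasible starting point. A lower bound shows that, for small spectral gaps and domains of polynomial radius, no algorithm can lower any of the three exponents below one.

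## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in K}f(x),\tag{1}$$
where $K\subset\mathbb R^d$ is compact with smooth boundary and neither $f$ nor $K$ need be convex. An algorithm sees the problem through the gradient $\nabla f$ and the nearest-point projection $\mathcal P_K$. Langevin methods approach (1) by sampling from the Gibbs distribution $\pi\propto e^{-\beta f}\mathbf 1_K$ at a large inverse temperature $\beta$. Their speed is measured against the spectral gap $\lambda_*$ of the reflected Langevin diffusion.

Sato et al. (2022, Theorem 3.4) studied reflected gradient Langevin dynamics (RGLD), which applies $2\mathcal P_K-\mathrm{id}$ after each noisy gradient step. They bound the expected error of the best iterate by $O(\epsilon+d\log\beta/\beta)$ after
$$\tilde O\big(\max\{d^3\lambda_*^{-3}\epsilon^{-3},\ \beta\lambda_*^{-2}\epsilon^{-2}\}\big)\tag{2}$$
iterations. Much of this cost comes from a step size $\eta\lesssim\lambda_*^2\epsilon^2/d^3$, which they use to control the discretization bias.

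We start instead from the proximal sampler, which leaves $\pi$ invariant at every step size:
$$Y_{k+1}=X_k+\sqrt{\eta/\beta}\,\xi_{k+1},\qquad X_{k+1}\sim\pi_{Y_{k+1}},\qquad \pi_y(x)\propto e^{-\beta\left(f(x)+\frac{|x-y|^2}{2\eta}\right)}\mathbf 1_K(x).\tag{3}$$
Here the $\xi_k$ are independent standard Gaussian vectors. The difficulty is to draw from $\pi_y$. Its support is non-convex and is known only through $\mathcal P_K$. Rejecting infeasible draws is too slow: near an active constraint, an unconstrained draw can be feasible with probability exponentially small in $\eta\beta$.

| | Feasible region | Oracle calls |
|---|---|---|
| Lamperski (2021) | convex | $\tilde O(d^4\lambda_*^{-1}\epsilon^{-4})$ |
| Sato et al. (2022) | non-convex, $C^4$ | $\tilde O(d^3\lambda_*^{-3}\epsilon^{-3})$ |
| Theorem 3.4 | non-convex, $C^2$ | $O((d\lambda_*^{-1}\epsilon^{-1})^{1+\alpha})$, or $\tilde O(d^{6/5}\lambda_*^{-1}\epsilon^{-1})$ |
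| Theorem 3.5 (all algorithms) | ball of polynomial radius | $\tilde\Omega(d\lambda_*^{-1}\epsilon^{-1})$ for small $\lambda_*$ |

Table 1: Oracle complexity. The first two rows are as tabulated by Sato et al. The last two take $\beta=\tilde\Theta(d/\epsilon)$, so that $\epsilon$ accounts for the whole optimization error.

**Our Contributions** We show that (3) can be implemented at a step size that is constant up to a logarithm when $\beta\ge d$. One step costs logarithmically many calls to any sampler for unconstrained densities with condition number $5/3$. As a result, (2) becomes $\tilde O(\beta/\lambda_*)$ iterations, with logarithmic dependence on the sampling error and a subpolynomial number of oracle calls per iteration.

Sato et al. point to a gap between constrained and unconstrained rates. Our bound matches the unconstrained bound of Guo et al. (2026, Theorem 2) up to subpolynomial factors. The improvement comes from a different algorithm for the same problem and oracles; we claim no new rate for the RGLD recursion itself.

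**Related Works** Projected Langevin algorithms on convex sets were analyzed by Bubeck et al. (2018) and Lamperski (2021). Leimkuhler et al. (2023) study the weak error of reflected schemes. On non-convex $C^5$ domains, Ni et al. (2026) obtain Wasserstein accuracy $\epsilon$ in $\tilde O(\epsilon^{-4})$ projected stochastic gradient steps at fixed $d$ and $\beta$.

The chain (3) is the proximal sampler of Lee et al. (2021), and its contraction under a Poincaré inequality is due to Chen et al. (2022). Without constraints, Altschuler and Chewi (2024) and Chewi and Wibisono (2026) implement it by calling a log-concave sampler. We extend that reduction to non-convex domains. Convex constraints and convex composite terms are treated by Kook et al. (2024), Dang and Liang (2026) and Liu and Chewi (2026). The closest non-convex result is that of Vempala and Wibisono (2026). They sample uniform distributions in polynomial time under isoperimetry and a volume growth condition, with no smoothness of the boundary. Zhou and Suzuki (2026) prove a sampling lower bound that is linear in the condition number.

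## 2 Our Proposed Algorithm: FPLD

**Notation** We write $B(x,r)$ for a closed ball, $\|\cdot\|$ for the operator norm, $v(p)$ for the outer unit normal at $p\in\partial K$, and $f_*=\min_Kf$. Total variation and Wasserstein distances are denoted by $\mathrm{TV}$ and $W_1$. The letters $c,C$ are positive absolute constants, and $\tilde O$ hides powers of logarithms. We assume $d\ge2$.

Fix a smooth, concave, non-decreasing function $\omega$ with $\omega(t)=t$ on $[0,1]$ and $\omega=3/2$ on $[2,\infty)$. Let $\chi_a(x)=a\,\omega(|x|/a)\,x/|x|$. In every dimension, $\chi_a$ is the identity on $B(0,a)$ and
$$|\chi_a|\le2a,\qquad\|D\chi_a\|\le1,\qquad\|D^2\chi_a\|\le C/a.\tag{4}$$

Like RGLD, our method first ignores the constraint and deals with the boundary only when its proposal is infeasible. This order matters because projecting a feasible point reveals no normal direction. We call the method *flattened proximal Langevin dynamics* (FPLD).

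Put $h=\eta/\beta$. Replacing $K$ by $K/\sqrt h$ and $f$ by $\beta f(\sqrt h\,\cdot)$ reduces (3) to the case $\eta=\beta=1$, and we state the algorithm in these units. It uses the curvature radius $\rho$ of Assumption 3.1, a tolerance $\delta$, and a small absolute constant $\theta$.

**Algorithm 2.1** (One iteration of FPLD). Let $r=\theta\rho$, $a=25r$ and $J=\lceil10\log(\rho/\delta)\rceil$. To *stay* means to return $X_{k+1}=X_k$.

1. Draw $y=X_k+\xi_{k+1}$, and stay if $|\xi_{k+1}|>r$. Put $B=B(y,8r)$ and
$$\Phi(x)=f\big(y+\chi_{\rho/4}(x-y)\big)+\tfrac12|x-y|^2.$$
2. Draw $Z$ with density proportional to $e^{-\Phi}$ on $\mathbb R^d$. Stay if $Z\notin B$. If $\mathcal P_K(Z)=Z$, return $Z$.
3. Otherwise, take orthonormal coordinates $(w,t)\in\mathbb R^{d-1}\times\mathbb R$ with origin $\mathcal P_K(Z)$ and with $Z$ on the negative $t$-axis. Define
$$t_0(w)=-a,\qquad t_{j+1}(w)=t_j(w)+\tfrac12\operatorname{dist}\big((w,t_j(w)),K\big),\tag{5}$$
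$$\psi=t_J\circ\chi_a,\qquad U(w,s)=\Phi\big(w,\psi(w)+s\big).$$
4. Starting from $s=0$, repeat the following $J$ times: draw $w$ from $e^{-U(\cdot,s)}$ on $\mathbb R^{d-1}$, then draw $s$ from $e^{-U(w,\cdot)}$ on $[0,2a]$.
5. Return $(w,\psi(w)+s)$ if this point lies in $B\cap K$, and stay otherwise.

The draws in Steps 2 and 4 are made to accuracy $2\delta/J$, as described in Appendix C.3.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1** (Conditions on $K$).

1. $K\subset B(0,R)$ is the closure of a connected open set with $C^2$ boundary.
2. For every $p\in\partial K$, the open balls of radius $\rho$ centered at $p-\rho v(p)$ and $p+\rho v(p)$ lie in $K$ and in its complement, respectively.
3. An oracle returns $\mathcal P_K(x)$ on $K^\rho=\{x:\operatorname{dist}(x,K)<\rho\}$, where it is unique.

**Assumption 3.2** (Conditions on $f$). On $K^\rho$, the function $f$ is $C^2$ and $G$-Lipschitz, $\|\nabla^2f\|\le M$, and an oracle returns $\nabla f$.

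A compact $C^2$ boundary always admits some $\rho>0$. Both assumptions therefore hold in the setting of Sato et al., where $\partial K$ and $f:\mathbb R^d\to\mathbb R$ are $C^4$. We count oracle calls and do not count arithmetic between them.

Let $Q(d,\delta)\ge1$ bound the expected number of gradient calls that a chosen sampler needs for the following task. Given $V\in C^2(\mathbb R^d)$ with $\|\nabla^2V-I\|\le1/4$, together with its minimizer, return a point whose law is within $\delta$ of the normalized density $e^{-V}$ in total variation. Adding a Gaussian coordinate shows that the same bound applies in dimension $d-1$. We use two known results.

**Proposition 3.3.** For $0<\delta<1/4$, there are samplers with

1. $Q(d,\delta)\le C_\alpha(d+1/\delta)^\alpha$, for any fixed $\alpha>0$ (Guo et al., 2026, Theorem 1, building on OpenAI, 2026);
2. $Q(d,\delta)\le d^{1/5}\operatorname{polylog}(d/\delta)$ (Chen et al., 2026b).

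Both are cases of results under a log-Sobolev inequality, applied with condition number $5/3$ and a stationary starting point.

### 3.2 Main Result: Convergence Rate of FPLD

The spectral gap of $\beta^{-1}\Delta-\nabla f\cdot\nabla$ with Neumann boundary condition is
$$\lambda_*=\inf_\phi\frac{\int_K|\nabla\phi|^2\,d\pi}{\beta\operatorname{Var}_\pi\phi},$$
where $\phi$ ranges over smooth functions that are not constant on $K$.

**Theorem 3.4** (Main Theorem). Let Assumptions 3.1 and 3.2 hold. Let $X_0\in K$, $\beta>0$, $0<\delta<1/4$ and
$$0<\eta\le c\min\Big\{\frac1M,\ \frac\rho G,\ \frac{\beta\rho^2}{d+\log(1/\delta)}\Big\}.\tag{6}$$
Put $h=\eta/\beta$ and $H=\beta(f(X_0)-f_*)+d\log(R/\sqrt h+\beta GR)+6$. Then the iterates of FPLD are feasible, and for all $N\ge1$,
$$\mathrm{TV}(\operatorname{Law}X_N,\pi)\le\tau_N:=e^{H/2}(1+\eta\lambda_*)^{-N/2}+10N\delta,\tag{7}$$
$$\mathbb Ef(X_N)-f_*\le2GR\,\tau_N+\frac{d\log(R/\rho+\beta GR)+2}{\beta}.\tag{8}$$
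Each iteration makes at most $CJ^3Q(d,\delta/J)$ oracle calls in expectation, where $J=\lceil10\log(\rho/(\delta\sqrt h))\rceil$.

In particular, regard $G,M,R,\rho$ as constants. Let $\beta\ge d$, $0<\epsilon<1$ and $0<\lambda\le\min\{\lambda_*,1\}$. For suitable $\eta$ and $\delta$,
$$\mathbb Ef(X_N)-f_*\le\epsilon+O\Big(\frac{d\log\beta}\beta\Big)\qquad\text{with}\qquad N=O\Big(\frac\beta\lambda\log^2\frac\beta{\lambda\epsilon}\Big).\tag{9}$$
With $\beta=\Theta(\frac d\epsilon\log\frac d\epsilon)$, the error is at most $2\epsilon$. The expected total number of oracle calls is then
$$O_\alpha\Big(\Big(\frac d{\lambda\epsilon}\Big)^{1+\alpha}\Big)\ \text{ for any }\alpha>0,\qquad\text{or}\qquad\tilde O\Big(\frac{d^{6/5}}{\lambda\epsilon}\Big),\tag{10}$$
according to the sampler chosen in Proposition 3.3.

As in Sato et al., $\lambda_*$ is the gap at the chosen $\beta$ and may be exponentially small. The next result shows that the factor $\beta/\lambda$ in (9) is needed by every algorithm.

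**Theorem 3.5** (Lower Bound). There is an absolute constant $C_0$ with the following property. Let $0<\lambda\le1/C_0$ and $\log^{C_0}(1/\lambda)\le d\le\beta\le\lambda^{-1/C_0}$. Then there are a ball $K=B(0,R)$ with $1\le R\le\beta^3$ and a family of functions $f\in C^2(\mathbb R^d)$ such that:

1. Every member has $G,M\le1$, $f(0)-f_*\le1$ and $\lambda_*\ge\lambda$.
2. Suppose a randomized algorithm queries $f$ and $\nabla f$, and returns $X\in K$ with $\mathbb Ef(X)-f_*\le1/5$ for every member. Then for some member it makes at least $\beta/(\lambda\log^{24}(1/\lambda))$ queries in expectation.

The number of iterations needed in (7)–(8) depends on $R$ only logarithmically once $f(X_0)-f_*$ is bounded. On this family, FPLD started at $0$ therefore needs $\tilde O(\beta/\lambda)$ iterations, and the two theorems match up to subpolynomial factors. We do not claim a matching lower bound when $R$ is an absolute constant. Theorem 3.5 is proved in Appendix D.

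### 3.3 Proof Outline of Theorem 3.4

The error has three parts: mixing of the exact chain, implementation error, and the excess value under $\pi$. The following lemmas bound them under the hypotheses of Theorem 3.4.

**Lemma 3.6.** The exact chain (3) satisfies $\mathrm{TV}(\operatorname{Law}X_N,\pi)\le e^{H/2}(1+\eta\lambda_*)^{-N/2}$ for $N\ge1$.

**Lemma 3.7.** From every point of $K$, the transition laws of FPLD and of (3) are within $10\delta$ in total variation. An iteration of FPLD makes at most $CJ^3Q(d,\delta/J)$ oracle calls in expectation.

**Lemma 3.8.** $\beta(\mathbb E_\pi f-f_*)\le d\log(R/\rho+\beta GR)+2$.

Appendix A deduces the theorem from these lemmas. Lemmas 3.6 and 3.8 adapt results of Chen et al. (2022) and Raginsky et al. (2017), and Appendix B proves them without convexity of $K$. The main new ingredient is Lemma 3.7.

### 3.4 Strategy for Proving Lemma 3.7

Under (6), the law $\pi_y$ is concentrated on a ball much smaller than $\rho$. If the boundary meets this ball, then $K$ is locally an epigraph $\{t\ge\varphi(w)\}$. The shear $(w,s)\mapsto(w,\varphi(w)+s)$ turns the constraint into $s\ge0$. It preserves volume, so no Jacobian has to be computed. The curvature of the boundary adds only a small term to the Hessian of the potential. Thus the flattened density is strongly log-concave even where $K$ is non-convex, and only one coordinate is constrained. A two-block Gibbs sampler separates that coordinate from the others.

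One obstacle remains. The oracle does not evaluate $\varphi$ exactly, while the samplers of Proposition 3.3 require exact gradients of a smooth function. We therefore flatten the graph of the $J$-th iterate of (5), a damped form of sphere tracing (Hart, 1996). These iterates converge geometrically, their Hessians are bounded uniformly in $J$, and $J$ projections give their gradients exactly. Appendix C contains the details.

## 4 Conclusion and Future Work

A smooth non-convex constraint, accessed by projection, adds only logarithmic overhead to a proximal sampling step. This lowers the oracle complexity of (1) to nearly the cube root of the bound of Sato et al. The argument uses a single smooth sheet of boundary at each step, so it does not cover corners. It also requires exact gradients. Removing these restrictions, and deciding whether (10) is optimal on domains of constant radius, are natural next questions.

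## A Proof of Theorem 3.4

The iterates are feasible by construction. By Lemma 3.7, FPLD and the exact chain can be coupled to agree for $N$ steps with probability at least $1-10N\delta$. Lemma 3.6 then gives (7). Since $0\le f-f_*\le2GR$ on $K$, Lemma 3.8 gives (8).

For (9), let $S=\beta/(\lambda\epsilon)$, $\delta=c_1S^{-2}$ and $\ell=\log(1/\delta)$, where $c_1<1$ will depend only on $G,M,R,\rho$. Take equality in (6). Since $\beta\ge d$, we have $1/\eta=O(\ell)$ and $H=O(\beta\ell)$. Choose
$$N=\Big\lceil\Big(1+\frac1{\eta\lambda}\Big)\Big(H+2\log\Big(1+\frac{4GR}\epsilon\Big)\Big)\Big\rceil=O(\beta\ell^2/\lambda).$$
The inequality $\log(1+x)\ge x/(1+x)$ shows that the first term of $\tau_N$ is at most $\epsilon/(4GR)$. The second is $O(\epsilon S\delta\ell^2)=O(\epsilon S\sqrt\delta)=O(\epsilon\sqrt{c_1})$, with constants independent of $c_1$. For small $c_1$ it is also at most $\epsilon/(4GR)$, which proves (9).

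If $\beta$ is a sufficiently large multiple of $(d/\epsilon)\log(d/\epsilon)$, the last term of (8) is at most $\epsilon$. Finally, $J=O(\ell)$ and $d\le S$. Multiplying $N$ by the cost of an iteration and applying Proposition 3.3, with exponent $\alpha/4$ in its first part, gives (10). ∎

## B Proofs of Lemmas 3.6 and 3.8

We use the following fact.

**(Ball property)** If $0<b\le\rho$, every $x\in K$ lies in a closed ball of radius $b$ contained in $K$.

If $\operatorname{dist}(x,\partial K)\ge b$, take $B(x,b)$. Otherwise take $B(p-bv(p),b)$, where $p$ is a nearest boundary point to $x$.

**Proof of Lemma 3.6.** Let $\gamma_h$ be the density of $N(0,hI)$, and let $\bar\pi=\pi*\gamma_h$. Define $T:L^2(\bar\pi)\to L^2(\pi)$ by $Tg(x)=\mathbb Eg(x+\sqrt h\xi)$. Its adjoint is $T^*\phi(y)=\int\phi\,d\pi_y$, so the transition operator of (3) is $TT^*$.

For bounded $g$, we have $\sqrt h\,\nabla Tg(x)=\mathbb E[\xi\,g(x+\sqrt h\xi)]$. Bessel's inequality gives $h|\nabla Tg(x)|^2\le\operatorname{Var}g(x+\sqrt h\xi)$. By the law of total variance,
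$$\operatorname{Var}_{\bar\pi}g\ge\operatorname{Var}_\pi Tg+h\int|\nabla Tg|^2d\pi\ge(1+\eta\lambda_*)\operatorname{Var}_\pi Tg.$$
Hence $T$ and $T^*$ have norm at most $(1+\eta\lambda_*)^{-1/2}$ on functions of mean zero.

The density of $X_N$ relative to $\pi$ is $(TT^*)^{N-1}Tg_0$, where $g_0=\gamma_h(\cdot-X_0)/\bar\pi$. Since $2N-1\ge N$, it suffices to show that $\|g_0\|_{L^2(\bar\pi)}^2\le e^H$.

Let $b=\min\{\sqrt h,1/(\beta G)\}$, which is at most $\rho$ by (6). Let $D\subset K$ be a ball of radius $b$ containing $X_0$. Then
$$\pi(D)\ge e^{-\beta(f(X_0)-f_*)-2}(b/R)^d.$$
Let $m$ be the mean of $x-X_0$ under $\pi(\cdot\mid D)$, so that $|m|\le2b$. Jensen's inequality gives
$$\bar\pi(y)\ge\pi(D)\,\gamma_h(y-X_0)\exp\big(\langle y-X_0,m\rangle/h-2b^2/h\big).$$
Therefore $\|g_0\|^2\le\pi(D)^{-1}e^{2b^2/h+|m|^2/(2h)}\le e^4/\pi(D)\le e^H$. ∎

**Proof of Lemma 3.8.** The differential entropy of $\pi$ equals $\beta(\mathbb E_\pi f-f_*)+\log\int_Ke^{-\beta(f-f_*)}$. It is at most $\log\operatorname{vol}B(0,R)$. Apply the ball property at a minimizer with $b=\min\{\rho,1/(\beta G)\}$. The integral is then at least $e^{-2}\operatorname{vol}B(0,b)$, so $\beta(\mathbb E_\pi f-f_*)\le2+d\log(R/b)$. ∎

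## C Proof of Lemma 3.7

The rescaling of Section 2 preserves (6), so we take $\eta=\beta=1$. Set $c=\theta^2/10$ in (6). Then
$$M\le\theta,\qquad G\le r,\qquad r^2\ge10\big(d+\log(1/\delta)\big).\tag{11}$$
Constants $C$ below do not depend on $\theta$. We take $\theta\le1/600$, and small enough that each bound $C\theta$ below is at most $1/4$.

By Gaussian concentration, $|\xi_{k+1}|>r$ has probability at most $\delta$. From now on, fix $y$ with $|y-X_k|\le r$. For a set $A$, let $\mu_A$ be the law with density proportional to $e^{-\Phi}\mathbf 1_A$.

### C.1 Localization

The function $\tilde f(x)=f(y+\chi_{\rho/4}(x-y))$ evaluates $f$ only in $B(y,\rho/2)\subset K^\rho$. It is $G$-Lipschitz on $\mathbb R^d$ and equals $f$ on $B$. By (4) and (11),
$$\|\nabla^2\Phi-I\|\le M+CG/\rho\le C\theta.\tag{12}$$

**Lemma C.1.** We have $\pi_y(B^c)\le\delta$, and $\mu_A(B^c)\le\delta$ for every measurable $A\supset K\cap B$.

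**Proof.** Both laws have unnormalized density $\exp(g(y)-g(x)-|x-y|^2/2)$ on their supports, with $g$ an $r$-Lipschitz function. By the ball property at $X_k$, both supports contain a ball of radius $r$ inside $B(y,3r)$. On that ball the density is at least $e^{-8r^2}$. The ball contains a cube of side $2r/\sqrt d$, so its volume is at least $40^{d/2}$.

Outside $B$ we have
$$\tfrac12|x-y|^2-r|x-y|\ge16r^2+\tfrac18|x-y|^2.$$
The integral over $B^c$ is therefore at most $e^{-16r^2}(8\pi)^{d/2}$. The ratio of the two bounds is at most $e^{-8r^2}\le\delta$. ∎

### C.2 Flattening the Boundary

Suppose $Z\in B\setminus K$, and let $p=\mathcal P_K(Z)$. Then $|Z-p|\le|Z-X_k|\le9r$. Hence $|p-y|\le17r$ and $B\subset B(p,a)$. In the coordinates of Step 3, $p=0$ and $v(p)=-e_d$.

**Lemma C.2.** In the cylinder $\mathcal C=\{|w|\le2a,\ |t|\le a\}$, the set $K$ is an epigraph $\{t\ge\varphi(w)\}$ with $|\varphi|<a$. On $\{|w|\le2a\}$, every $t_j$ is $C^2$, satisfies $t_j\ge-a$, and obeys
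$$0<\varphi-t_j\le2a(2/3)^j,\qquad|\nabla t_j|\le300\theta,\qquad\|\nabla^2t_j\|\le6/\rho.$$
The values $t_j(w)$ and $\nabla t_j(w)$ can be computed exactly with $j$ projections.

**Proof.** Let $b$ be the signed distance to $\partial K$, taken positive outside $K$. It is $C^2$ on $\{|b|<\rho\}$, where $|\nabla b|=1$ and $\|\nabla^2b\|\le1/(\rho-|b|)$; see Gilbarg and Trudinger (1983, Section 14.6). On $B(0,3a)$, which contains $\mathcal C$, we therefore have
$$\|\nabla^2b\|\le2/\rho,\qquad|\nabla b+e_d|\le6a/\rho=150\theta\le1/4.$$
In particular, $-1\le\partial_tb\le-3/4$ and $|b(w,t)+t|\le3a/4$ on $\mathcal C$. So $b(w,\cdot)$ is decreasing and has exactly one zero $\varphi(w)\in(-a,a)$.

Suppose $-a\le t_j<\varphi$. Then $(w,t_j)\notin K$, and
$$\tfrac34(\varphi-t_j)\le b(w,t_j)\le\varphi-t_j.$$
Thus $\varphi-t_{j+1}$ lies between $1/2$ and $5/8$ times $\varphi-t_j$. By induction, the first bound holds and all iterates remain strictly outside $K$.

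It follows that $t_{j+1}=t_j+\frac12b(\cdot,t_j)$ is $C^2$. Let $L_j$ be the Jacobian of $w\mapsto(w,t_j(w))$. Differentiation gives
$$\nabla t_{j+1}=\big(1+\tfrac12\partial_tb\big)\nabla t_j+\tfrac12\nabla_wb,\qquad
\nabla^2t_{j+1}=\big(1+\tfrac12\partial_tb\big)\nabla^2t_j+\tfrac12L_j^\top(\nabla^2b)L_j.$$
The common factor lies in $[1/2,2/3]$. Hence $|\nabla t_{j+1}|\le\frac23|\nabla t_j|+75\theta$, which proves the gradient bound and gives $\|L_j\|^2\le2$. Then $\|\nabla^2t_{j+1}\|\le\frac23\|\nabla^2t_j\|+2/\rho$, which proves the Hessian bound.

At a point $x\in\mathcal C\setminus K$, one projection gives both $b(x)=|x-\mathcal P_K(x)|$ and $\nabla b(x)=(x-\mathcal P_K(x))/b(x)$. So the recursions for $t_j$ and $\nabla t_j$ can be evaluated exactly. ∎

By (4), the function $\psi=t_J\circ\chi_a$ satisfies
$$|\psi|\le a,\qquad|\nabla\psi|\le C\theta,\qquad\|\nabla^2\psi\|\le6/\rho+C\theta/a\le C/\rho$$
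on all of $\mathbb R^{d-1}$. Let $\Psi(w,s)=(w,\psi(w)+s)$, $\Omega=\mathbb R^{d-1}\times[0,2a]$ and $A=\Psi(\Omega)$. Since $\det D\Psi=1$, the map $\Psi$ sends the law proportional to $e^{-U}$ on $\Omega$ to $\mu_A$.

**Lemma C.3.** We have $\|\nabla^2U-I\|\le1/4$ on $\Omega$, and $\mathrm{TV}(\mu_A,\mu_{K\cap B})\le2\delta$.

**Proof.** On $A$ we have $|\partial_t\Phi|\le G+|t|+|y|\le5a$. The chain rule gives
$$\nabla^2U=D\Psi^\top(\nabla^2\Phi)D\Psi+\partial_t\Phi\begin{pmatrix}\nabla^2\psi&0\\0&0\end{pmatrix}.$$
The first term is within $C\theta$ of $I$, by (12) and $\|D\Psi-I\|\le C\theta$. The second has norm at most $Ca/\rho\le C\theta$. This proves the first claim.

For $(w,t)\in B$ we have $|w|,|t|\le a$. Hence $\psi(w)=t_J(w)<\varphi(w)$ and $t\le\psi(w)+2a$. So $A\supset K\cap B$, and every point of $(A\cap B)\setminus K$ has $s\le2a(2/3)^J$.

The conditional density of $s$ given $w$ has logarithmic derivative bounded by $5a$ in absolute value. It changes by at most a factor $e$ on an interval of length $1/(5a)$, so it is at most $5ea\le14a$. Thus
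$$\mu_A\big((A\cap B)\setminus K\big)\le28a^2(2/3)^J\le\delta.$$
Together with Lemma C.1, this gives $\mu_A(K\cap B)\ge1-2\delta$. ∎

### C.3 Sampling the Flattened Density

We need a standard perturbation bound. Let $V$ be $\frac34$-strongly convex on a convex set, and let $g$ be $L$-Lipschitz. Then the laws $\nu\propto e^{-V}$ and $\nu'\propto e^{-V-g}$ satisfy
$$W_1(\nu,\nu')\le\tfrac43L,\qquad\mathrm{TV}(\nu,\nu')\le L.\tag{13}$$
Indeed, the log-Sobolev inequality gives $\mathrm{KL}(\nu'\|\nu)\le\frac23L^2$, and (13) follows from the inequalities of Talagrand and Pinsker (see Bakry et al., 2014).

**Lemma C.4.** With exact conditional draws, Step 4 returns a pair whose law is within $\delta$ of the law proportional to $e^{-U}$ on $\Omega$.

**Proof.** We use the contraction argument of Dobrushin (1970). The off-diagonal block of $\nabla^2U$ has norm at most $1/4$. So $U(\cdot,s)-U(\cdot,s')$ is $\frac14|s-s'|$-Lipschitz, and the same holds with the two blocks exchanged.

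By (13), each conditional draw contracts $W_1$ by a factor $1/3$. After $J-1$ sweeps, the law of $s$ is within $2a\,9^{1-J}\le\delta$ of its stationary marginal in $W_1$. The second bound in (13) turns this into a total variation bound for the next $w$. The last draw of $s$ preserves that bound for the pair. ∎

It remains to implement the draws.

*Unconstrained draws.* Let $V$ be $\Phi$ or $U(\cdot,s)$, so that $\|\nabla^2V-I\|\le1/4$. At $y$ or at $w=0$, respectively, we have $|\nabla V|\le10a$. Each unit gradient step reduces $|\nabla V|$ by a factor of at least $4$. After $J$ steps we reach a point $\hat x$ with $|\nabla V(\hat x)|\le\delta/J$.

The function $V-\langle\nabla V(\hat x),\cdot\rangle$ has the known minimizer $\hat x$. We apply the chosen sampler to it with tolerance $\delta/J$. By (13), the total error is at most $2\delta/J$. The cost is at most $Q(d,\delta/J)+J+1$ gradients of $V$.

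*Scalar draws.* Let $V=U(w,\cdot)$ on $[0,2a]$. We draw exactly, using derivatives only, by Poisson thinning in the manner of Beskos et al. (2006) and Chen et al. (2026a). Bisection with $O(J)$ queries finds $\hat s\in[0,2a]$ within distance $1$ of the constrained minimizer $s^*$. Put
$$q(s)=V'(\hat s)(s-\hat s)+\tfrac38(s-\hat s)^2,\qquad D(s)=V(s)-V(\hat s)-q(s).$$
Then $D(\hat s)=D'(\hat s)=0$ and $0\le D''\le1/2$.

Propose $s$ from the truncated Gaussian proportional to $e^{-q}$ on $[0,2a]$. Draw a Poisson number, with mean $(s-\hat s)^2/2$, of uniform points $u$ between $\hat s$ and $s$. Mark each with probability $2D'(u)/(s-\hat s)\in[0,1]$. Accept $s$ if no point is marked, and otherwise repeat. The number of marked points is Poisson with mean $D(s)$, so the accepted point has density proportional to $e^{-V}$.

To bound the cost, note that $q(s)+D'(s^*)s$ is minimized on $[0,2a]$ at $s^*$, and that $|D'(s^*)|\le1/2$. The mode of the proposal is therefore within $2/3$ of $s^*$. Its second moment about the mode is at most $4/3$, so $\mathbb E(s-\hat s)^2\le8$. Each trial uses at most $4$ queries in expectation. It succeeds with probability at least $e^{-\mathbb ED}\ge e^{-2}$. The expected cost of a scalar draw is thus $O(J)$.

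**Completing the Proof of Lemma 3.7.** Suppose first that all draws are exact. The event $Z\notin B$ has probability at most $\delta$. Conditionally on $Z\in K\cap B$, the output has law $\mu_{K\cap B}$. Conditionally on any $Z\in B\setminus K$, the point $\Psi(w,s)$ has law within $3\delta$ of $\mu_{K\cap B}$, by Lemmas C.3 and C.4. Step 5 fixes the points of $K\cap B$, so it does not increase this distance.

Moreover, $\mu_{K\cap B}=\pi_y(\cdot\mid B)$ is within $\delta$ of $\pi_y$. The at most $J+1$ approximate draws add at most $4\delta$, and Step 1 adds $\delta$. The total is at most $10\delta$.

An iteration uses $O(J(Q(d,\delta/J)+J))$ gradients of $\Phi$ or $U$ in expectation. Each costs one gradient of $f$ and at most $J$ projections. Steps 2 and 5 use at most two further projections. ∎

## D Proof of Theorem 3.5

We arrange about $\beta$ searches in sequence, each costing about $1/\lambda$ queries. The construction combines hidden wells, as in Chewi et al. (2023), with sequentially revealed random directions, as in Carmon et al. (2020). The spectral gap is bounded by a decomposition in the spirit of Madras and Randall (2002). Notation introduced here is local to this appendix.

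### D.1 Construction

Let $k$ be the largest integer with $k^{k+15}\le1/\lambda$. For large $C_0$, the integer $k$ exceeds any prescribed absolute constant, and
$$k\le\log(1/\lambda),\qquad k^{k+17}\ge1/\lambda,\qquad k^7\le d\le\beta,\qquad\beta^6\le k^k.$$
Put $E=k^6$, $n=2\lfloor\beta/(16E)\rfloor$, $L=\beta^2$, $R_0=5L\sqrt d$ and $K_0=B(0,R_0)$. Write points as $(y,z)\in\mathbb R^{d-k}\times\mathbb R^k$. Fix orthogonal subspaces $V_0,V_1$ of $\mathbb R^{d-k}$, each of dimension at least $d/4$.

A member of the family is specified by unit vectors $c_j\in V_{j\bmod2}$ for $1\le j\le n$, and points $a_j\in B(0,k-1)\subset\mathbb R^k$ for $0\le j<n$. Let $u_0=0$ and $u_j=\langle c_j,y\rangle/L-k$. With $\sigma(q)=(e^q-1)_+^3$, define $A_0=1$, $B_n=0$ and, for the remaining indices,
$$A_j=\sigma\big(2jE(1-u_j^2)\big),\qquad B_j=\sigma\big(E(1-|z-a_j|^2-4u_j^2)-k^2u_{j+1}^2\big).$$
Fix a convex $C^2$ function $\zeta$ that vanishes on $(-\infty,0]$ and has slope $2$ on $[1,\infty)$. Put $W(z)=\zeta(|z|-k)$ and
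$$S=\sum_{j=0}^nA_j(1+B_j),\qquad F=\frac{|y|^2}{2L^2}+W(z)-\log S.$$

The function $\sigma$ is $C^2$, non-decreasing and log-concave. It satisfies $|\sigma'|,|\sigma''|\le C(1+\sigma)$ and
$$\sigma(q-t)\le e^{-3t}\sigma(q)\quad(t\ge0),\qquad e^{3q-3}\le\sigma(q)\le e^{3q}\quad(q\ge1).$$

*Smoothness.* The first two derivatives of $A_j$ are bounded by $C(1+A_j)/\beta$. On the support of $B_j$ we have $A_j\ge1$, and the argument of $\sigma$ in $B_j$ has its first two derivatives bounded by $CE$. Summing over $j$ gives $|\nabla S|\le CES$ and $\|\nabla^2S\|\le CE^2S$. Hence $|\nabla F|\le CE$ and $\|\nabla^2F\|\le CE^2$ on $2K_0$.

Let $\ell$ be a large absolute multiple of $E$, and set
$$f(x)=\beta^{-1}F\big(\chi_{R_0}(\sqrt\beta\,x/\ell)\big),\qquad R=\ell R_0/\sqrt\beta.$$
Then $G,M\le1$ and $1\le R\le\beta^3$. Any query to $f$ can be answered by one query to $F$ in $2K_0$.

*Values.* We have $F(0)\le0$ and $F\ge-6nE-3E-\log(2n+2)\ge-\beta$. Thus $f(0)-f_*\le1$.

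At the point $(Lkc_n,0)\in K_0$, we have $F\le k^2/2+3-6nE$. At a point where $|u_j|>1$ for all $j>n/2$, we have $F\ge-3nE-3E-\log(2n+2)$. The difference is $(3/8-o(1))\beta$ as $k\to\infty$. For feasible points, therefore,
$$|u_j|>1\ \text{ for all }j>n/2\quad\Longrightarrow\quad f-f_*>1/4.\tag{14}$$

### D.2 The Spectral Gap

Let $\gamma=N(0,L^2I)$ and $\mu=\mathbf 1_{K_0}\gamma(dy)e^{-W(z)}dz$. Up to normalization, $e^{-F}\mathbf 1_{K_0}$ is the sum of the log-concave measures
$$\mu_0,\ \mu_0',\ \mu_1,\ \mu_1',\ \dots,\ \mu_n,\qquad\text{where }\mu_j=A_j\mu,\quad\mu_j'=A_jB_j\mu.\tag{15}$$
Write $|\nu|$ for the mass of a measure $\nu$. We first describe how consecutive measures in (15) overlap.

For $u\sim N(-k,1)$, $\kappa\ge k^2$, $0<\tau\le\kappa^{-1/2}$ and any $q$,
$$\mathbb E\big[\sigma(q-\kappa u^2);\,|u|\le\tau\big]\ge c\,\tau\sqrt\kappa\ \mathbb E\,\sigma(q-\kappa u^2).\tag{16}$$
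To see this, integrate against $e^{-ku-u^2/2}$ and put $\sigma_0=\sigma(q-\kappa\tau^2)$. The part $|u|\le\tau$ contributes at least $2e^{-2}\tau\sigma_0$. The rest contributes at most $\sigma_0\int e^{3-3\kappa u^2+\sqrt\kappa|u|}du\le C\sigma_0/\sqrt\kappa$.

Fix $j<n$. Let $y^\perp$ be the component of $y$ orthogonal to $c_j$ and $c_{j+1}$ (to $c_1$ alone if $j=0$). Under $\gamma$, the variables $u_j,u_{j+1},y^\perp$ are independent, and $|y^\perp|\le2L\sqrt d$ with probability at least $3/4$. Points satisfying this bound, $|u_j|,|u_{j+1}|\le2k$ and $|z|\le k$ lie in $K_0$. Define
$$Y_j=\{|u_j|\le1/k,\ |u_{j+1}|\le2k,\ |y^\perp|\le2L\sqrt d\},\qquad\Theta=\Big(\frac k{1-1/k}\Big)^k\le4k^k,$$
$$\nu_j=A_j\gamma|_{Y_j}\otimes\mathrm{Leb}|_{B(0,k)},\qquad\nu_j'=A_j\gamma|_{Y_j}\otimes\Theta\,\mathrm{Leb}|_{B(a_j,1-1/k)},\qquad\nu_j''=\mu_j'|_{\{|u_{j+1}|\le\beta^{-1/2}\}}.$$
These measures have the following properties.

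1. $\nu_j\le\mu_j$ and $|\nu_j'|=|\nu_j|\ge c|\mu_j|$. This follows from $\int e^{-W}\le(1+e^2)\operatorname{vol}B(0,k)$ and, for $j\ge1$, from (16) with $\kappa=2jE$ and $\tau=\kappa^{-1/2}$.
2. $k\nu_j'\le\mu_j'$. On the support of $\nu_j'$, the argument of $\sigma$ in $B_j$ is at least $k^5-8k^4$, so $B_j\ge k\Theta$.
3. $|\nu_j''|\ge c\beta^{-1/2}|\mu_j'|$. This is (16) with $\kappa=k^2$ and $\tau=\beta^{-1/2}$, applied at fixed $u_j$ and $z$.
4. $\beta\nu_j''\le\mu_{j+1}$. Where $|u_{j+1}|\le\beta^{-1/2}$, we have $A_{j+1}\ge e^{6(j+1)E-6}\ge e^{3E-6}A_jB_j$.

In particular, the masses at least double along (15).

Fix a smooth function $g$. Let $m(\nu)$ be its mean under $\nu/|\nu|$, and let $\mathcal E(\nu)=\int|\nabla g|^2d\nu$. A log-concave law on a convex set has Poincaré constant at most the squared diameter (Ferone et al., 2012). So if $\tilde\mu$ is in the list (15) and $\nu\le\tilde\mu$, then
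$$|\nu|\big(m(\nu)-m(\tilde\mu)\big)^2\le\int\big(g-m(\tilde\mu)\big)^2d\tilde\mu\le C\beta^5\mathcal E(\tilde\mu).\tag{17}$$
Applying the Poincaré inequality on $B(0,k)$ for each fixed $y$, and then Jensen's inequality in $y$, gives
$$|\nu_j|\big(m(\nu_j)-m(\nu_j')\big)^2\le Ck^2\Theta\,\mathcal E(\nu_j).\tag{18}$$

Let $w_i,m_i,\mathcal E_i$, for $0\le i\le2n$, be the masses, means and energies of the measures in (15). Compare $\mu_j$ with $\mu_j'$ through $\nu_j$ and $\nu_j'$, and compare $\mu_j'$ with $\mu_{j+1}$ through $\nu_j''$. Properties 1–4, (17), (18) and $\beta^6\le k^k$ give
$$w_i(m_i-m_{i+1})^2\le Ck^{k+2}(\mathcal E_i+\mathcal E_{i+1}).$$
Since the masses double,
$$\sqrt{w_i}\,|m_i-m_{2n}|\le\sum_{l=i}^{2n-1}2^{-(l-i)/2}\sqrt{w_l}\,|m_l-m_{l+1}|.$$
Young's convolution inequality yields $\sum_iw_i(m_i-m_{2n})^2\le Ck^{k+2}\sum_i\mathcal E_i$.

Adding the variances bounded in (17), we find that $e^{-F}\mathbf 1_{K_0}$ has Poincaré constant at most $Ck^{k+2}$. After rescaling,
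$$\lambda_*\ge c\,\ell^{-2}k^{-k-2}\ge k^{-k-15}\ge\lambda.$$

### D.3 Counting Queries

Choose all $c_j$ and $a_j$ independently and uniformly. Put $t=\lfloor(k-1)^k/200\rfloor$ and $q=nt/4$. Consider an algorithm that makes at most $q$ queries to $F$ in $2K_0$, with its output counted as the last query.

Run it against a simulated oracle that keeps a level $j$, initially $0$. The simulator answers with $S$ replaced by $\sum_{i\le j}A_i(1+B_i)$. It then raises the level by one if $j<n$ and the query has $|z-a_j|\le1$. If $|z-a_j|>1$, then $B_j$ vanishes near the query. Consequently, at level $j$ the vectors $c_i$ with $i>j$ are independent of the history.

The simulated answer is correct unless $|u_i|\le1$ for some $i>j$. Since $|y|\le10L\sqrt d$, the spherical cap bound gives this event probability at most $ne^{-(k-1)^2/800}$ per query. The probability that it ever occurs is at most $k^{2k}e^{-(k-1)^2/800}\le1/100$.

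Until level $j$ is left, the queries made at that level do not depend on $a_j$. So the level is left within its first $t$ queries with probability at most $t(k-1)^{-k}\le1/200$. By Markov's inequality, with probability at least $49/50$ fewer than $n/4$ levels are left this quickly. At most $q/t=n/4$ other levels can be left. Hence, with probability at least $0.97$, the simulation is exact and the output satisfies the hypothesis of (14).

Now suppose an algorithm uses at most $q/20$ queries in expectation on every member. It stays within the above budget with probability at least $0.9$. Its error then exceeds $1/4$ with probability at least $0.87$, so its expected error exceeds $1/5$ on some member. Finally,
$$q/20\ge c\beta k^{k-6}\ge\frac{\beta}{\lambda k^{24}}\ge\frac{\beta}{\lambda\log^{24}(1/\lambda)}.\qquad∎$$
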